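# The worst-case error of a nearest-neighbor ensemble of many classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest-neighbor ensemble of Mojirsheibani and Pouliot combines $J$ classifiers through a vote among those $k$ of $\ell$ held-out observations whose vectors of predictions are closest to that of a new observation. We ask how large its error can be, given the individual error rates $\epsilon_1,\dots,\epsilon_J$, when $J$ may grow with $\ell$. If $2^J/\ell\to0$, the answer is asymptotically $\min_j\epsilon_j$. If $2^J/\ell\to\infty$, it is the largest $w\le1$ such that $\sum_j h(\min\{\epsilon_j/w,1/2\})\ge\log_2\ell$, where $h$ is the binary entropy. This value can be 1 even when every classifier is accurate. When the error rates are small relative to the class probabilities, a suitable $k$ proportional to $\ell$ restores the guarantee of majority voting for every $J$. For many equally accurate classifiers, no choice of $k$ guarantees more. The limit of the rule is also found for exchangeable ensembles.

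**Keywords:** Classification, ensembles, nearest neighbors, entropy, asymptotics.

## 1 Introduction

Let $(\boldsymbol\chi,Y)$ be a random pair in which the label $Y\in\{0,1\}$ is to be predicted from the covariate $\boldsymbol\chi$. An iid sample is divided at random into two parts, $\mathbb T_m$ and $\mathbb T_\ell$, of sizes $m$ and $\ell$. The first part produces $J$ classifiers $\widehat g_{m,1},\dots,\widehat g_{m,J}$, and the second is used to combine them. Mojirsheibani and Pouliot [15] do this by applying the $k$-nearest-neighbor rule, in Hamming distance, to the vectors of predictions, with $k$ chosen by re-substitution. Their theorem states that, for fixed $J$, the result is asymptotically at least as good as the best individual classifier. They motivate the use of neighbors, in place of exact matches, as a protection against poor classifiers.

When $J$ is fixed, however, a new observation eventually has many exact matches, so that the theorem does not test this protection. We therefore ask: *given the error rates of the individual classifiers, however many there are, how large can the error of the nearest-neighbor ensemble be?*

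Two lines of earlier work are relevant. (a) Rules based on agreement between predictions were studied by Mojirsheibani [13, 14], Balakrishnan and Mojirsheibani [1], Biau et al. [3], and Cholaquidis et al. [5]. The last of these shows, for fixed $J$, that a vote over a Hamming ball tolerates a minority of arbitrary classifiers when the others converge to the Bayes rule. For large ensembles in regression, Has [9] compares a kernel aggregate with its randomly projected version. (b) For the simple majority vote, which involves no learning, our question has a classical answer; see Rüger [17], Kuncheva et al. [12], and Bax [2]. Refinements under conditions on the ensemble are due to Theisen et al. [18] and Kim et al. [10]. We know of no corresponding sharp result for the rules under (a), or for that of [15], with unrestricted $J$.

Two ideas used below come from elsewhere. Our least favorable distributions rely on a small set of points that are the nearest neighbors of many others. This mechanism underlies the inconsistency example in Cérou and Guyader [4] and the "hubs" of Radovanović et al. [16]. Our analysis of exchangeable ensembles adapts the "favorite type" argument of Zamir and Rose [19] and Kontoyiannis and Zamir [11] from lossy compression.

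Section 2 states the results, Section 3 evaluates them in three examples, and Section 4 contains the proofs.

## 2 Main results

We condition on $\mathbb T_m$ throughout and write $Z=(Z^1,\dots,Z^J)=(\widehat g_{m,1}(\boldsymbol\chi),\dots,\widehat g_{m,J}(\boldsymbol\chi))$. The sample $\mathbb T_\ell$ then gives iid copies $(Z_1,Y_1),\dots,(Z_\ell,Y_\ell)$ of $(Z,Y)$. Every law $P$ on $\{0,1\}^J\times\{0,1\}$ can arise in this way. Let $d$ be the Hamming distance and $|z|$ the number of ones in $z$. Logarithms are to base 2, and limits are taken as $\ell\to\infty$, with $J$ and $P$ allowed to depend on $\ell$.

Put $G_k(z)=1$ if more than half of the $k$ nearest neighbors of $z$ have label 1, and $G_k(z)=0$ otherwise. Distance ties are broken by index, which amounts to using one random ordering of $\mathbb T_\ell$. The classifier of [15] is $G_{\widehat k}$, where we take $\widehat k$ to be the smallest minimizer over $1\le k\le\ell$ of

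$$\widehat L(G_k)=\frac1\ell\sum_{i=1}^{\ell}\mathbb I_{\{G_k(Z_i)\ne Y_i\}}.$$

Write $L(G)=\mathbb P\{G(Z)\ne Y\}$, averaged over $\mathbb T_\ell$, and let $L^*$ be the smallest error of any function of $Z$. For $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_J)$, let $\mathcal P(\boldsymbol\epsilon)$ be the set of laws with $\mathbb P\{Z^j\ne Y\}\le\epsilon_j$ for all $j$.

**Assumption A.** There is a constant $\epsilon_0>0$ such that $\epsilon_0\le\epsilon_j\le1/2$ for all $j$ and $\ell$.

Let $h(x)=-x\log x-(1-x)\log(1-x)$, let $h^{-1}$ be its inverse on $[0,1/2]$, and put $\bar h(x)=h(\min\{x,1/2\})$. For $B\le J$, define

$$H(w)=\sum_{j=1}^J\bar h(\epsilon_j/w),\qquad W(B)=\max\{w\in(0,1]:H(w)\ge B\}.\tag{1}$$

Since $H(w)=J$ for $w\le2\min_j\epsilon_j$, one always has $W(B)\ge2\min_j\epsilon_j$. The following theorem answers our question.

**Theorem 1** *Suppose that Assumption A holds.*

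*(i) If $2^J/\ell\to0$, then $\sup_{P\in\mathcal P(\boldsymbol\epsilon)}L(G_{\widehat k})=\min_j\epsilon_j+o(1)$.*

*(ii) If $2^J/\ell\to\infty$, then*
$$\sup_{P\in\mathcal P(\boldsymbol\epsilon)}L(G_{\widehat k})=W(\log\ell)+o(1).$$

*(iii) If $k$ is nonrandom and odd, $k/\ell\to0$, and $k2^J/\ell\to\infty$, then*
$$\sup_{P\in\mathcal P(\boldsymbol\epsilon)}L(G_k)=W(\log(\ell/k))+o(1).$$

*In (ii) and (iii), the supremum is approached by laws with $\mathbb P\{Y=1\}=1/2$ and $L^*=0$.*

**Remark 1** Formula (1) measures the protection against poor classifiers. A classifier with $\epsilon_j=1/2$ contributes 1 to $H(w)$ for every $w\le 1$. In case (ii), therefore, $\lceil\log\ell\rceil$ such classifiers can drive the error of $G_{\widehat k}$ to 1, however many accurate ones accompany them.

The next result shows that a much larger $k$ tolerates a positive *proportion* of poor classifiers. Define

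$$V=\min_{S\subset\{1,\dots,J\},\ |S|>J/2}\ \frac{\sum_{j\in S}\epsilon_j}{|S|-J/2}\ \le\ \frac2J\sum_{j=1}^J\epsilon_j.\tag{2}$$

Apart from a rounding effect that vanishes as $J\to\infty$, this is the classical worst-case error of the majority vote. Let $\mathcal P(\boldsymbol\epsilon,p)$ consist of the laws in $\mathcal P(\boldsymbol\epsilon)$ under which each class has probability at least $p$.

**Theorem 2** *Suppose that Assumption A holds. Fix $p\in(0,1/2]$ and $\gamma>0$, and let $k$ be odd with*
$$2V+\gamma\le k/\ell\le2p-3V-\gamma.\tag{3}$$
*Then, for every $J$,*
$$\sup_{P\in\mathcal P(\boldsymbol\epsilon,p)}L(G_k)\le V+Ce^{-c\ell},$$
*where $C,c>0$ depend only on $\gamma$ and $\epsilon_0$. If $J\to\infty$, the supremum equals $V+o(1)$.*

We next describe what the neighbors look like in a homogeneous ensemble. Let $Q=|Z|/J$ be the share of classifiers that predict 1.

**Assumption B.** The law of $(Z,Y)$ is invariant under permutations of the coordinates of $Z$. The share $Q$ converges in distribution to a variable $Q_\infty$ with support $[0,1]$. Finally, $(\log\ell)/J\to R\in[0,\infty)$.

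Write $a*x=a(1-x)+(1-a)x$. For $\tau\in(0,1)$, the function $x\mapsto h(\tau*x)-h(x)$ is the mutual information across a binary symmetric channel. It is convex and vanishes only at $1/2$, so it decreases strictly from $h(\tau)$ to 0 on $[0,1/2]$. For $r\ge0$, let $x_r\in[0,1/2]$ be the point where it equals $\min\{r,h(\tau)\}$, and put $\tau_r=\tau*x_r$.

**Theorem 3** *Suppose that Assumption B holds and that $Q_\infty$ has no atoms. Suppose also that $\mathbb P\{Y=1\mid Q=q\}-\psi(q)\to0$ uniformly over the values of $Q$, where $\psi$ is continuous, $\psi<1/2$ on $[0,\tau)$, and $\psi>1/2$ on $(\tau,1]$, for some $\tau\in(0,1)$. If $k\to\infty$, $k/\ell\to0$, and $J^{-1}\log(\ell/k)\to r$, then*
$$\mathbb P\big\{G_k(Z)\ne\mathbb I_{\{Q>\tau_r\}}\big\}\to0.$$
*In particular, $L(G_k)-L^*\to0$ if and only if $r\ge h(\tau)$ or $\tau=1/2$.*

Thus, as classifiers are added, the threshold used by the ensemble slides from its optimal value $\tau$ to $1/2$. When $J/\log\ell\to\infty$, the ensemble simply reproduces the majority vote. The same drift gives a lower bound that holds for all $k$ at once.

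**Theorem 4** *Let $(\log\ell)/J\to R<1$. Fix $\epsilon>0$, $p\in(0,1/2)$, and $0<w<\min\{2\epsilon,p\}$. For large $\ell$ there are laws with $\mathbb P\{Y=1\}=p$, under which every classifier has error at most $\epsilon$, such that*
$$\liminf\ \mathbb P\{G_k(Z)\ne Y\ \text{ for all }1\le k\le\ell\}\ge w.$$
*This remains true if $o(J)$ arbitrary classifiers, even error-free ones, are added to the ensemble.*

If all $\epsilon_j$ equal a fixed $\epsilon<p/5$, with $p<1/2$ and $R<1$, then Theorems 2 and 4 together give
$$\sup_{P\in\mathcal P(\boldsymbol\epsilon,p)}\ \min_{k}L(G_k)\to2\epsilon.$$
This resembles the factor 2 of Cover and Hart [6]. Here, however, it multiplies the error of a constituent classifier, and the upper bound is free of the dimension.

**Remark 2** Theorem 4 covers every data-dependent choice of $k$, including one that varies with $Z$. In its proof, all partial sums of $2Y_i-1$, taken in order of distance, are nonpositive. By summation by parts, the theorem therefore also covers every vote whose weights are nonnegative and nonincreasing in the distance, such as those of [5] and [14].

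**Remark 3** We have not determined the worst-case error when $2^J/\ell$ stays bounded away from zero and infinity. For the best $k$, we have not determined it when the $\epsilon_j$ are unequal or when $\epsilon\ge p/5$.

## 3 Numerical examples

The figures below are limits computed from the formulas of Section 2. They are not simulation results, and no rate of convergence is claimed for them.

**Example A** *(Equal error rates).* If $\epsilon_j\equiv\epsilon$ and $(\log\ell)/J\to R\in(0,1)$, then
$$W(\log\ell)\to\min\{1,\ \epsilon/h^{-1}(R)\}.$$
Table 1 takes $\epsilon=0.05$. With $J\approx3.5\log\ell$, classifiers that are each right 95% of the time can yield an ensemble that is almost always wrong.

Table 1: Limiting worst-case errors over $\mathcal P(\boldsymbol\epsilon,0.4)$ when $\epsilon_j\equiv0.05$.

| $\lim J/\log\ell$ | below 1 | 1.1 | 1.5 | 2 | 3 | 3.5 or more |
|---|---|---|---|---|---|---|
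| $k=\widehat k$ | .05 | .15 | .29 | .45 | .81 | 1 |
| best $k$ | .05 | .10 | .10 | .10 | .10 | .10 |

**Example B** *(Poor classifiers).* Let $J=4\lceil\log\ell\rceil$. Suppose that a quarter of the classifiers have $\epsilon_j=1/2$ and the rest have $\epsilon_j=0.01$. Then $W(\log\ell)=1$, whereas $V=0.03$. With equally likely classes, replacing $\widehat k$ by an odd $k\approx\ell/2$ lowers the worst-case error from 1 to 0.03.

**Example C** *(Conditionally independent classifiers).* Let $\Theta$ be uniform on $[0,1]$, and let $\mathbb P\{Y=1\mid\Theta\}=\psi(\Theta)$, with $\psi$ as in Theorem 3 and $\tau=0.2$. Given $(\Theta,Y)$, let the $Z^j$ be iid Bernoulli$(\Theta)$. The ensemble is asymptotically optimal exactly when $r\ge h(0.2)\approx0.72$. For $r=0.5$, $0.1$, and $0.01$, its threshold $\tau_r$ is about $0.23$, $0.36$, and $0.46$.

## 4 Proofs

PROOF OF THEOREM 1

Let $\widehat P$ be the empirical law of the sample. For every $\mathcal A\subset\{0,1\}^J$,

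$$\mathbb P\{Z\in\mathcal A\text{ and fewer than }k\text{ of the }Z_i\text{ equal }Z\}\le k|\mathcal A|/\ell,\tag{4}$$

$$\mathbb E\sum_{z\in\mathcal A,\,y}|\widehat P(z,y)-P(z,y)|\le\sqrt{2|\mathcal A|/\ell}.\tag{5}$$

Inequality (4) follows from exchangeability, since at most $k|\mathcal A|$ of the points $Z,Z_1,\dots,Z_\ell$ can lie in $\mathcal A$ and have fewer than $k$ matches. Inequality (5) follows from the Cauchy–Schwarz inequality. Also, given $Z_1,\dots,Z_\ell$, if $z$ has at least $k$ exact matches, then the labels voting at $z$ are iid with the law of $Y$ given $Z=z$.

*Part (i).* Choose $k_0\to\infty$ with $k_02^J/\ell\to0$. By (4) and the plug-in inequality ([8], Theorem 2.2),
$$L(G_{k_0})\le L^*+k_0^{-1/2}+k_02^J/\ell.$$
By (5) and the definition of $\widehat k$, we have $L(G_{\widehat k})\le L(G_{k_0})+2\sqrt{2^{J+1}/\ell}$. Since $L^*\le\min_j\epsilon_j$, the upper bound follows. For the lower bound, let $Y$ be a fair bit and let all classifiers equal one copy of $Y$, flipped independently of $Y$ with probability $\min_j\epsilon_j$. Then $L^*=\min_j\epsilon_j$.

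We treat (ii) and (iii) together, setting $k=1$ in case (ii). Put $B=\log(\ell/k)$, $\Delta=J-B$, and $W=W(B)$. Both $B$ and $\Delta$ tend to infinity. We need the following lemma.

**Lemma 1** *For each $\lambda\in(0,1)$ there is $c_0=c_0(\lambda,\epsilon_0)\in(0,1)$ such that $J-H(\lambda w)\le(1-c_0)(J-H(w))$ for all $w\in(0,1]$.*

*Upper bound.* Fix $K\ge2$ and $P\in\mathcal P(\boldsymbol\epsilon)$. Let $\mathcal A=\{z:\mathbb P\{Z=z\}\ge Kk/\ell\}$, so that $|\mathcal A|\le\ell/(Kk)$. Put
$$a=\mathbb P\{Z\notin\mathcal A\},\qquad b=\sum_{z\in\mathcal A}\min_yP(z,y),\qquad b'=\sum_{z\notin\mathcal A}\min_yP(z,y).$$
We first show that the error of the rule in question is at most
$$a+2b+\sqrt{2/K}.\tag{6}$$

The majority of an odd number of iid labels equals the less likely label no more often than a single label does. With (4), this gives $L(G_k)\le a+2b+1/K$, which proves (6) in case (iii).

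In case (ii), define $\widehat b$ and $\widehat b'$ like $b$ and $b'$, with $\widehat P$ in place of $P$ and the same $\mathcal A$. Jensen's inequality gives $\mathbb E\widehat b\le b$ and $\mathbb E\widehat b'\le b'$. Suppose that a vector $z$ occurs $N_0$ times with label 0 and $N_1$ times with label 1. Given these counts, $G_1$ makes on average $2N_0N_1/(N_0+N_1)\le2\min\{N_0,N_1\}$ re-substitution errors at $z$. Hence
$$\mathbb E\widehat L(G_{\widehat k})\le\mathbb E\widehat L(G_1)\le2\mathbb E\widehat b+2\mathbb E\widehat b'.$$
The points outside $\mathcal A$ contribute at least $\widehat b'$ to $\widehat L(G_{\widehat k})$. The expected contribution of the points in $\mathcal A$ is therefore at most $2b+b'$. By (5),
$$\mathbb P\{G_{\widehat k}(Z)\ne Y,\ Z\in\mathcal A\}\le2b+b'+\sqrt{2/K}.$$
Outside $\mathcal A$, any rule has error at most $\sum_{z\notin\mathcal A}\max_yP(z,y)=a-b'$. Adding these two bounds proves (6).

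Now put $w=a+2b\le1$. Every individual classifier has error at least $b$ on $\mathcal A$. If $a\le1/K$, it follows that $w\le2\min_j\epsilon_j+1/K\le W+1/K$.

Suppose instead that $a>1/K$, and condition on $Z\notin\mathcal A$. Every atom of $Z$ then has probability at most $K^2k/\ell$, so $Z$ has entropy at least $B-2\log K$. The vector $Z$ is determined by $Y$ and the indicators $\mathbb I_{\{Z^j\ne Y\}}$, whose conditional means are at most $(\epsilon_j-b)/a$. Subadditivity of entropy gives
$$\sum_j\bar h\Big(\frac{\epsilon_j-b}{a}\Big)\ge B-\log(2K^2).$$
Moreover,
$$\frac{\epsilon_j}{w}=\frac{(\epsilon_j-b)+b}{a+2b}\ge\min\Big\{\frac{\epsilon_j-b}{a},\frac12\Big\},$$
so that $H(w)\ge B-\log(2K^2)$. For fixed $\lambda\in(0,1)$, Lemma 1 yields
$$J-H(\lambda w)\le(1-c_0)\big(\Delta+\log(2K^2)\big)\le\Delta$$
for all large $\ell$, uniformly in $P$. Thus $\lambda w\le W$. In view of (6), the upper bound follows on letting $\ell\to\infty$, and then $K\to\infty$ and $\lambda\to1$.

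*Lower bound.* Fix $\lambda\in(0,1)$ and put
$$w=\lambda^2W,\qquad\delta_j=\min\Big\{\frac{\epsilon_j}{\lambda W},\frac12\Big\},\qquad\alpha=\frac{(1-\lambda)\epsilon_0}{2}.$$
Then $w+\alpha\le1$ and $w\delta_j\le\lambda\epsilon_j$. Fix an integer $K\ge8/\alpha$ and let $M=\lceil\ell/(kK)\rceil$. Assume for now that $J\le\lceil2B/h(\epsilon_0)\rceil$.

Let $\pi$ be the law of a vector whose first $K^2+2$ coordinates are zero and whose other coordinates are independent Bernoulli$(\delta_j)$. Let $\nu$ be $\pi$ conditioned on the number of ones being even. A sum of independent Bernoulli variables with means at most $1/2$ is even with probability at least $1/2$. It follows that $\nu\le2\pi$ and that coordinate $j$ has mean at most $\delta_j$ under $\nu$.

By Lemma 1, $\sum_j(1-h(\delta_j))\le(1-c_0)\Delta$. Hence, for $\mathbf c\sim\pi$, the variable $-\log\pi(\mathbf c)$ has mean at least $B+c_0\Delta-K^2-2$. Its variance is at most
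$$\sum_j\delta_j(1-\delta_j)\log^2\frac{1-\delta_j}{\delta_j}\le C_0\sum_j(1-h(\delta_j))\le C_0\Delta.$$
Here $C_0$ is an absolute constant, because the summands on both sides are of order $(1/2-\delta_j)^2$ near $1/2$. By Chebyshev's inequality, $\pi(\mathbf c)\le2^{-B-c_0\Delta/2}$ with probability tending to one under $\pi$, and hence under $\nu$.

Draw $\mathbf c_1,\dots,\mathbf c_M$ independently from $\nu$. Since $M\le2^{B+1}$, the probability that $\mathbf c_1$ occurs again in the list tends to zero. Since $M\ge2^B/K$ and $J=O(B)$, we also have $Je^{-2M\alpha^2}\to0$. By the inequalities of Markov and Hoeffding, we can therefore fix a list such that:

(a) all but $o(M)$ entries are nonzero and occur only once;

(b) $M^{-1}\sum_i\mathbf c_i^j\le\delta_j+\alpha$ for all $j$.

To define $P$, choose $i$ uniformly from $\{1,\dots,M\}$ and, independently, $\mathbf e$ uniformly from the first $K^2$ unit vectors. Set
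$$(Z,Y)=\begin{cases}(\mathbf c_i+\mathbf e,\,0)&\text{with probability }w,\\(\mathbf c_i,\,1)&\text{with probability }\alpha,\\(\mathbf e,\,0)&\text{with probability }1-w-\alpha.\end{cases}$$
Finally, with probability $1/2$, flip $Y$ and all coordinates of $Z$. This balances the classes and leaves the error rates unchanged.

Each of the first $K^2+2$ classifiers has error at most $K^{-2}+\alpha\le\epsilon_0$. Each of the others has error at most $w(\delta_j+\alpha)+\alpha\le\lambda\epsilon_j+2\alpha\le\epsilon_j$. Thus $P\in\mathcal P(\boldsymbol\epsilon)$. Coordinate $K^2+1$ reveals whether the flip took place, and the parity of the unflipped vector then reveals $Y$. Consequently $L^*=0$, $\widehat L(G_1)=0$, and $\widehat k=1$.

Consider an unflipped new observation $Z=\mathbf c_i+\mathbf e$, where $\mathbf c_i$ is nonzero and occurs only once. Its expected number of exact matches is at most $k/(2K)$, so it has fewer than $k/2$ of them with probability at least $1-1/K$. Every other point with label 0 is at distance at least 2. For unflipped points this is due to parity, and for flipped points it is due to coordinates $K^2+1$ and $K^2+2$.

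On the other hand, the copies of $(\mathbf c_i,1)$ are at distance 1. For large $\ell$ their number is binomial with mean at least $\alpha kK/4\ge2k$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $1-16/(\alpha K)$. When both events occur, $G_k(Z)=1\ne Y$. The flipped case is symmetric, and so
$$L(G_k)\ge\lambda^2W\Big(1-\frac1K-\frac{16}{\alpha K}\Big)-o(1).$$
Letting $K\to\infty$ and then $\lambda\to1$ gives the lower bound.

If $J>J':=\lceil2B/h(\epsilon_0)\rceil$, apply the construction to the first $J'$ classifiers. These already give $W=1$, and $J'-B\ge B\to\infty$. Let the remaining classifiers be copies of coordinate $K^2+1$. The preceding argument is unaffected. □

PROOF OF LEMMA 1

The function $1-\bar h(x/\lambda)$ vanishes for $x\ge\lambda/2$. On the compact, possibly empty, interval $[\epsilon_0,\lambda/2]$, its ratio to $1-\bar h(x)$ is continuous and less than 1. Hence $1-\bar h(x/\lambda)\le(1-c_0)(1-\bar h(x))$ for some $c_0\in(0,1)$ and all $x\ge\epsilon_0$. Take $x=\epsilon_j/w$ and sum over $j$. □

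PROOF OF THEOREM 2

Write $k=2t-1$, and regard $(Z,Y)$ as observation number $\ell+1$. Let $S$ attain the minimum in (2), and put
$$\Gamma=|S|-J/2,\qquad u_i=\Gamma^{-1}\sum_{j\in S}\mathbb I_{\{Z_i^j\ne Y_i\}},\qquad U=\sum_{i=1}^{\ell+1}u_i.$$
Then $\mathbb Eu_i\le V$ and $0\le u_i\le|S|/\Gamma\le V/\epsilon_0\le1/\epsilon_0$. Let $N_y$ be the size of class $y$ among the $\ell+1$ points.

Call a point *vulnerable* if, among the other $\ell$ points, its $t$-th nearest point of the opposite class is no farther away than its $t$-th nearest point of its own class. Missing points count as infinitely distant. If $G_k(Z)\ne Y$, then point $\ell+1$ is vulnerable.

**Lemma 2** *If $U+1\le t$ and $\min\{N_0,N_1\}\ge t+\frac32(U+1)$, then at most $U$ points are vulnerable.*

By Hoeffding's inequality, outside an event of probability $Ce^{-c\ell}$ we have
$$U\le(\ell+1)(V+\gamma/10),\qquad\min\{N_0,N_1\}\ge(\ell+1)(p-\gamma/10).$$
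By (3), the conditions of Lemma 2 then hold once $\ell$ exceeds a constant depending on $\gamma$. Smaller $\ell$ are absorbed into $C$. Since the points are exchangeable,
$$L(G_k)\le\frac{\mathbb EU}{\ell+1}+Ce^{-c\ell}\le V+Ce^{-c\ell}.$$

For the lower bound, fix $\lambda\in(0,1)$ and put $w=\lambda V$, $x_j=\min\{\epsilon_j/w,1\}$, and $S'=\{j:\epsilon_j<w\}$. Definition (2) implies $J-|S'|+\sum_{j\in S'}\epsilon_j/V\ge J/2$. As $V\le1$, we obtain
$$\sum_jx_j\ge\max\Big\{J-|S'|,\ \frac J2+|S'|\epsilon_0(\lambda^{-1}-1)\Big\}\ge\lfloor J/2\rfloor+1$$
for large $J$. The polytope $\{x\in[0,1]^J:\sum_jx_j\ge\lfloor J/2\rfloor+1\}$ has integer vertices. Hence there is a random set $A$ with $|A|>J/2$ and $\mathbb P\{j\in A\}=x_j$.

Give class 1 probability $p$. On a part of class 1 of probability $w$, let exactly the classifiers in $A$ err, and elsewhere let all classifiers be correct. This law belongs to $\mathcal P(\boldsymbol\epsilon,p)$. A new observation from that part is strictly closer to the zero vector than to the vector of ones. With probability tending to one, fewer than $k/2$ sample points come from that part, while more than $k/2$ are zero vectors with label 0. The observation is then misclassified. Thus $L(G_k)\ge\lambda V-o(1)$, and we let $\lambda\to1$. □

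PROOF OF LEMMA 2

Two points $i,i'$ of the same class are at distance at most $\Gamma(u_i+u_{i'})+J-|S|$. Two points of opposite classes are at distance at least $|S|-\Gamma(u_i+u_{i'})$. Within class $y$, let $\rho_y$ be the $(t+1)$-th smallest of the $u_i$, and let $\sigma_y$ be the $t$-th largest. A vulnerable point $i$ of class $y$ satisfies
$$|S|-\Gamma(u_i+\sigma_{1-y})\le\Gamma(u_i+\rho_y)+J-|S|,$$
that is, $2\le2u_i+\rho_y+\sigma_{1-y}$.

Suppose that $F$ is a set of $v=\lfloor U\rfloor+1$ vulnerable points, of which $v_y$ are in class $y$. Summing over $F$ gives
$$v\le\sum_{i\in F}u_i+\frac12\sum_{y=0,1}(v_y\rho_y+v_{1-y}\sigma_y).\tag{7}$$
Among the points of class $y$ outside $F$, at least $N_y-t-v_y\ge v/2$ have $u_i\ge\rho_y$, and at least $t-v_y\ge v_{1-y}$ have $u_i\ge\sigma_y$. The sum of the $u_i$ over class $y$ outside $F$ is therefore at least
$$\frac v2\rho_y+v_{1-y}(\sigma_y-\rho_y)_+\ge\frac12(v_y\rho_y+v_{1-y}\sigma_y).$$
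Now (7) gives $v\le U$, a contradiction. □

PROOF OF THEOREM 3

For $q\in[0,1]$ and $r\ge0$ with $(q,r)\ne(1/2,0)$, define the continuous functions
$$D(q,r)=h^{-1}\big((h(q)-r)_+\big),\qquad\phi(q,r)=\frac{q-D(q,r)}{1-2D(q,r)}.$$
Also put $r_k=J^{-1}\log(\ell/k)$. The next lemma locates the neighbors.

**Lemma 3** *Suppose that Assumption B holds, and let $z=z_\ell$ be nonrandom with $|z|/J\to q\ne1/2$. Order the sample by any quantities that differ from $d(z,Z_i)$ by at most a nonrandom $o(J)$, and let $Q_{(i)}$ be the share of ones in the $i$-th point. For every $\zeta>0$ there is $\kappa>0$ such that*
$$\max_{k\le\kappa\ell}\ \frac1k\,\#\{i\le k:|Q_{(i)}-\phi(q,r_k)|>\zeta\}\to0\quad\text{in probability}.$$

Let $|z|/J\to q\notin\{1/2,\tau_r\}$. Given $Z_1,\dots,Z_\ell$, the labels are independent, and by permutation invariance their means are $\psi(|Z_i|/J)+o(1)$. Since $k\to\infty$, Lemma 3 shows that the average label of the $k$ neighbors of $z$ converges in probability to $\psi(\phi(q,r))$.

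We claim that $\phi(q,r)-\tau$ has the sign of $q-\tau_r$. For $r=0$ this is clear, because $\phi(q,0)=\mathbb I_{\{q>1/2\}}$ and $\tau_0=1/2$. For $r>0$, the function $\phi(\cdot,r)$ is continuous on $[0,1]$ and fixes both endpoints. If $\phi(q',r)=\tau$, then $q'=\tau*D$ with $D=D(q',r)$. Either $D=0$ and $h(\tau)\le r$, or $D>0$ and $h(\tau*D)-h(D)=r$. In both cases $q'=\tau_r$, which proves the claim.

Hence $G_k(z)\to\mathbb I_{\{q>\tau_r\}}$ in probability. As $Q_\infty$ has no atoms, Skorokhod's representation and bounded convergence give the first assertion. It follows that
$$L(G_k)-L^*\to\mathbb E\Big[|2\psi(Q_\infty)-1|\,\mathbb I_{\{Q_\infty\text{ lies between }\tau\text{ and }\tau_r\}}\Big].$$
Since $Q_\infty$ has full support, the limit is zero exactly when $\tau_r=\tau$, that is, when $r\ge h(\tau)$ or $\tau=1/2$. □

PROOF OF LEMMA 3

We use two standard facts (see [7], Chapters 10 and 11). First, let $A,A'$ be random bits with $\mathbb P\{A=1\}=q$ and $\mathbb P\{A\ne A'\}\le x\le\min\{q,1-q\}$. Their mutual information satisfies
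$$I(A;A')\ge h(q)-h(x),\tag{8}$$
because the conditional entropy of $A\oplus A'$ given $A'$ is at most $h(x)$. Equality holds exactly when $A\oplus A'$ is Bernoulli$(x)$ and independent of $A'$. Such a pair exists and has $\mathbb P\{A'=1\}=(q-x)/(1-2x)$.

Second, given $|Z_1|$, the vector $Z_1$ is uniform among the vectors with that many ones. There are then at most $J+1$ possible joint types (empirical distributions of coordinate pairs) of $(z,Z_1)$. By the usual bounds on binomial coefficients, a possible type with mutual information $I$ has conditional probability between $(J+1)^{-2}2^{-JI}$ and $(J+1)2^{-JI}$.

Fix $r\in[0,R]$ and write $D=D(q,r)$ and $\phi=\phi(q,r)$. A pair with $\mathbb P\{A=1\}=q$, $\mathbb P\{A\ne A'\}\le D$, and $I(A;A')\le r$ must have $\mathbb P\{A'=1\}=\phi$. This is trivial if $D=0$, and otherwise it is the equality case of (8). By compactness, there is $\beta>0$ such that the conditions
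$$|\mathbb P\{A=1\}-q|\le\beta,\qquad\mathbb P\{A\ne A'\}\le D+2\beta,\qquad I(A;A')\le r+\beta$$
imply $|\mathbb P\{A'=1\}-\phi|\le\zeta/2$. Therefore, for large $\ell$,
$$\mathbb P\Big\{d(z,Z_1)\le(D+2\beta)J,\ \big||Z_1|/J-\phi\big|>\zeta/2\Big\}\le(J+1)^22^{-J(r+\beta)}.\tag{9}$$

Next we bound $\mu=\mathbb P\{d(z,Z_1)\le(D+\beta)J\}$ from below. If $D=\min\{q,1-q\}$, this ball eventually contains all vectors whose share is within $\beta/2$ of the endpoint of $[0,1]$ nearest to $q$. In that case $\liminf\mu>0$ by Assumption B.

Otherwise, choose $x$ with $D<x<\min\{D+\beta,q,1-q\}$. The pair attaining equality in (8) has four positive probabilities and mutual information less than $r$. For large $J$, every share in a sufficiently small interval about $(q-x)/(1-2x)$ admits a joint type close to this pair. The probability of that interval is bounded away from zero. Hence $\mu\ge2^{-J(r-2c)}$ for some $c>0$ and all large $\ell$, and so $\ell\mu\ge2^{cJ}k$ whenever $r_k\ge r-c$.

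In either case, Chebyshev's inequality gives $\kappa_r>0$ and an open interval $O_r\ni r$ with the following property. With probability tending to one, the ball contains at least $k$ sample points for every $k\le\kappa_r\ell$ with $r_k\in O_r$. For these $k$, the first $k$ points then lie within distance $(D+2\beta)J$ of $z$.

Shrink $O_r$ so that $r_k\le r+\beta/2$ and $|\phi(q,r_k)-\phi|\le\zeta/2$ whenever $r_k\in O_r$. Each point counted in the lemma then satisfies the event in (9). The expected number of sample points satisfying that event is at most $(J+1)^22^{-J\beta/2}k$ for every $k$ under consideration. Markov's inequality, applied at the smallest such $k$, proves the assertion uniformly over them. Finally, finitely many of the $O_r$ cover $[0,R]$, and they contain every $r_k$ when $\ell$ is large. Take $\kappa$ to be the least of the corresponding $\kappa_r$. □

PROOF OF THEOREM 4

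Choose $q<1/2$ with $h(q)>R$ and $w(1-q)<\epsilon$. Then choose $\alpha>0$ with $w(1-q)+\alpha<\epsilon$ and $1-p-\alpha>p$. Let $P$ be the following mixture:

- with probability $w$, $Y=1$ and $Z$ is uniform among the vectors with $\lfloor qJ\rfloor$ ones;
- with probability $p-w$, $Y=1$ and $Z=(1,\dots,1)$;
- with probability $1-p-\alpha$, $Y=0$ and $Z=(0,\dots,0)$;
- with probability $\alpha$, $Y=0$, $|Z|$ is uniform on $\{0,\dots,J\}$, and $Z$ is uniform given $|Z|$.

Assumption B holds, and each classifier has error $w(1-q)+\alpha/2+o(1)$, which is eventually below $\epsilon$. Let the new observation $z$ come from the first component. Adding $o(J)$ classifiers changes each distance by $o(J)$, and both arguments below allow for this.

Since $h(q)>R$, there is $D_0>0$ such that $D(q,r_k)\ge D_0$ for all $k$ when $\ell$ is large. Consequently
$$q-\phi(q,r_k)=\frac{D(q,r_k)(1-2q)}{1-2D(q,r_k)}\ge D_0(1-2q).$$
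Apply Lemma 3 with $\zeta=D_0(1-2q)/2$. With probability tending to one, for every $k\le\kappa\ell$, more than half of the $k$ neighbors have share at most $q-\zeta$. All such points have label 0.

It remains to treat $k>\kappa\ell$. The points of the third component are at distance $qJ+o(J)$ from $z$. A random point of the first component is at distance $2q(1-q)J+o_{\mathbb P}(J)$, and those of the second are at distance $(1-q)J+o(J)$. Both coefficients exceed $q$. Thus only $o_{\mathbb P}(\ell)$ points with label 1 precede the last point of the third component.

With probability tending to one, there are fewer than $\kappa\ell/2$ such points, and the third component outnumbers the whole of class 1. If the $k$ neighbors omit a point of the third component, then fewer than $k/2$ of them have label 1. If they include all of it, label 0 again has the majority. Hence, with probability tending to one, $G_k(z)=0\ne Y$ for every $k$. Since the first component has probability $w$, the theorem follows. □

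## References

[1] Balakrishnan, N. and Mojirsheibani, M. A simple method for combining estimates to improve the overall error rates in classification. *Computational Statistics*, 2015;30:1033-1049.

[2] Bax, E. Selecting a number of voters for a voting ensemble. arXiv:2104.11833, 2021.

[3] Biau, G., Fischer, A., Guedj, B., and Malley, J.D. COBRA: A combined regression strategy. *Journal of Multivariate Analysis*, 2016;146:18-28.

[4] Cérou, F. and Guyader, A. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 2006;10:340-355.

[5] Cholaquidis, A., Fraiman, R., Kalemkerian, J., and Llop, P. A nonlinear aggregation type classifier. *Journal of Multivariate Analysis*, 2016;146:269-281.

[6] Cover, T.M. and Hart, P.E. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967;13:21-27.

[7] Cover, T.M. and Thomas, J.A. *Elements of Information Theory*, 2nd ed. Hoboken: Wiley; 2006.

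[8] Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. NY: Springer; 1996.

[9] Has, S. Consensual aggregation on random projected high-dimensional features for regression. arXiv:2204.02606, 2022.

[10] Kim, H., Hodgkinson, L., Theisen, R., and Mahoney, M.W. How many classifiers do we need? arXiv:2411.00328, 2024.

[11] Kontoyiannis, I. and Zamir, R. Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Transactions on Information Theory*, 2006;52:1922-1938.

[12] Kuncheva, L.I., Whitaker, C.J., Shipp, C.A., and Duin, R.P.W. Limits on the majority vote accuracy in classifier fusion. *Pattern Analysis and Applications*, 2003;6:22-31.

[13] Mojirsheibani, M. Combining classifiers via discretization. *Journal of the American Statistical Association*, 1999;94:600-609.

[14] Mojirsheibani, M. A kernel-based combined classification rule. *Statistics & Probability Letters*, 2000;48:411-419.

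[15] Mojirsheibani, M. and Pouliot, W. A nearest-neighbor-based ensemble classifier and its large-sample optimality. *Journal of Statistical Computation and Simulation*, 2021. DOI: 10.1080/00949655.2021.1882458.

[16] Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 2010;11:2487-2531.

[17] Rüger, B. Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 1978;25:171-178.

[18] Theisen, R., Kim, H., Yang, Y., Hodgkinson, L., and Mahoney, M.W. When are ensembles really effective? arXiv:2305.12313, 2023.

[19] Zamir, R. and Rose, K. Natural type selection in adaptive lossy compression. *IEEE Transactions on Information Theory*, 2001;47:99-111.
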